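\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Condition}

\begin{document}

\title{\bf On a Short Proof of Counterfactual Fairness through Data Preprocessing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Counterfactual fairness concerns decisions that are never observed. Chen, Lu, Song and Ghosh proposed two preprocessing procedures after which any predictor is counterfactually fair, and the fairness of a recorded decision is equivalent to a conditional independence. In this paper, we derive both results from one rank identity, used twice. It shows that the processed attributes are the average of an individual's counterfactual attributes, and that this average determines each of them. The proof needs no densities, Taylor expansions or Bayes' formula, and it removes one of the three original conditions. Read literally, parts of the original statements are false. We give counterexamples, and we show that the conditions under which we prove the results are necessary as well as sufficient.
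\end{abstract}

\section{Introduction}\label{sec:introduction}
A decision rule trained on historical records can reproduce the discrimination in those records. Let $S$ be a sensitive attribute, $A$ a vector of other attributes and $Y$ a binary decision. Counterfactual Fairness (CF), introduced by \citet{kusner2017}, asks that an individual's chance of a favorable decision be unchanged had $S$ been different, with $A$ responding to the change.

\citet{chen2022} approach CF by preprocessing. Their FLAP algorithm replaces $A$ with a vector $\cP(S,A)$, obtained by aligning either the means or the marginal distributions of the groups. Their Theorem 1 says that every predictor based on $\cP(S,A)$ is fair. Their Theorem 2 says that $Y$ is fair if and only if $Y\perp S\mid\cP(S,A)$, which makes CF testable. The first is proved by two Taylor expansions. The second is proved one direction at a time, using posterior densities of the exogenous variables, Bayes' formula, and an extra condition that makes $\cP$ one-to-one. We know of no other proof of this equivalence. All our comparisons refer to the arXiv version of their paper.

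Several related ideas appear in our argument. That quantile matching recovers counterfactuals when ranks are preserved is well known \citep{athey2006,wu2025}. It is used for fairness by \citet{plecko2020}, and by \citet{zhang2026}, who extend FLAP to reinforcement learning under strict monotonicity. Functions of non-descendants of $S$ are fair \citep{kusner2017}, and so are symmetric functions of the counterfactual attributes \citep{zuo2023}. It is also classical that comonotone variables are functions of their sum \citep{denneberg1994}.

For testing, the closest work is an appendix lemma of \citet{fawkes2023}. They show that counterfactual invariance conditional on a valid adjustment set is equivalent to conditional independence given that set, by the usual ignorability calculation \citep{rosenbaum1983}. Our last step is this calculation. Their lemma does not apply to $A$ itself, which is a descendant of $S$. \citet[Proposition 1]{generali2026} prove a similar equivalence for a version of CF with resampled noise, assuming that a latent variable independent of $S$ can be recovered from the observed attributes. Both results take a suitable conditioning variable as given. Here one has to show that preprocessing produces such a variable and loses no information.

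\subsection{Contributions}
We base the whole proof on the average $\bar A$ of an individual's counterfactual attributes. One identity, applied in two directions, gives $\cP(S,A)=\bar A$ and recovers $A$ from $(S,\bar A)$. The learning theorem then takes one line, and both directions of the testing theorem follow from one display. The complete argument is Lemma~\ref{lem:average} and the two proofs after it, and it relies on none of the results cited above. Condition 3 of \citet{chen2022}, that continuous attributes have strictly increasing distribution functions, is not needed.

Our statements differ from the printed ones in two ways, and both changes are forced. First, their weak condition is printed in terms of the signs of derivatives, whereas their proof uses the signs of increments. The derivative form suffices when each attribute is monotone in a scalar noise. In general it does not, and the second parts of both theorems fail (Examples~\ref{ex:scalar} and~\ref{ex:vector}). We use increments, and show that this covers every model of the attributes in which the conclusions hold (Proposition~\ref{prop:necessary}). Second, their Theorem 1 is printed for preprocessing estimated from a sample, but its proof discards the estimation error. We prove exact fairness for the population procedures and asymptotic fairness for the estimated ones (Proposition~\ref{prop:sample}). The latter needs continuity assumptions, without which it is false (Example~\ref{ex:sample}).

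\section{Causal Model and Counterfactual Fairness}\label{sec:model}
Let $S$ take values in a finite set $\cS$, with $\pi_s=\p(S=s)>0$, and let $A\in\R^d$ and $Y\in\{0,1\}$. We work in the structural causal model \citep{pearl2009} used by \citet{chen2022}:
\begin{align*}
S&=f_S(U_S), & A&=f_A(S,U_A),\\
Y&=f_Y(S,A,U_Y), & \hat Y&=\one\{U_{\hat Y}<p(S,A)\}.
\end{align*}
The four exogenous variables are independent, $U_{\hat Y}$ is uniform on $(0,1)$, and $\hat Y$ is the prediction made with score $p$. All functions are measurable, and equalities between random variables hold almost surely.

Setting $S$ to $s$ gives the counterfactuals
\[
A(s)=f_A(s,U_A),\qquad Y(s)=f_Y(s,A(s),U_Y),
\]
and $\hat Y(s)=\one\{U_{\hat Y}<p(s,A(s))\}$. Thus $A=A(S)$, $Y=Y(S)$ and $\hat Y=\hat Y(S)$. No counterfactual involves $U_S$, so $S$ is independent of all of them jointly. In particular, the law of $A(s)$ is the law of $A$ given $S=s$.

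\begin{example}\label{ex:loan}
In the loan model of \citet{chen2022}, $U_A$ is standard normal, and an applicant's income as a member of group $s$ would be $A(s)=\exp(m_s+\sigma_sU_A)$ with $\sigma_s>0$. The group affects both the level and the spread of income. It does not affect which of two applicants would earn more within it.
\end{example}

\begin{definition}[Counterfactual Fairness]\label{def:cf}
A decision $\mathcal{Y}\in\{Y,\hat Y\}$ is counterfactually fair if
\[
\E\{\mathcal{Y}(s)\mid S,A\}=\E(\mathcal{Y}\mid S,A)\quad\text{for every }s\in\cS.
\]
\end{definition}

Since decisions are binary, this is the usual requirement that $\mathcal{Y}(s)$ and $\mathcal{Y}(s^*)$ have the same law given $S=s^*$ and $A=a^*$, for almost every $(s^*,a^*)$.

\section{Preprocessing, Learning, and Testing}\label{sec:main}
Write $F_Z$ for the distribution function of a real random variable $Z$, and let $F_Z^{-1}(q)=\inf\{x:F_Z(x)\ge q\}$. Whatever the law of $Z$,
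\begin{equation}\label{eq:inverse}
F_Z^{-1}(F_Z(Z))=Z.
\end{equation}
Indeed, $F_Z^{-1}(F_Z(z))\le z$, with strict inequality only if $F_Z(z)=F_Z(r)$ for some rational $r<z$. For each $r$, these $z$ form an interval of probability zero.

Let $F_{js}$ be the distribution function of $A_j$ given $S=s$, which is also that of $A_j(s)$. The two procedures of \citet{chen2022} are as follows.

\begin{definition}[Orthogonalization]\label{def:orth}
For integrable $A$,
\[
\cP_O(s,a)=\sum_{t\in\cS}\pi_t\{a-\E(A\mid S=s)+\E(A\mid S=t)\}.
\]
\end{definition}

\begin{definition}[Marginal Distribution Mapping]\label{def:margin}
For $j=1,\dots,d$,
\[
[\cP_M(s,a)]_j=\sum_{t\in\cS}\pi_tF_{jt}^{-1}(F_{js}(a_j)).
\]
\end{definition}

\subsection{Fair Learning Algorithm}
Given a procedure $\cP$, FLAP fits a predictor $f:\R^d\to[0,1]$ to the processed training data and assigns a new individual the score $p(S,A)=f(\cP(S,A))$. The training data are independent of this individual, so we condition on them and regard $f$ as fixed.

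Below, ``almost all $(u,v)$'' refers to two independent draws of $U_A$, and a sign is $-1$, $0$ or $1$.

\begin{assumption}[Strong non-sensitive]\label{as:strong}
For almost all $(u,v)$, the increment $f_A(s,u)-f_A(s,v)$ is the same for all $s$.
\end{assumption}

\begin{assumption}[Weak non-sensitive]\label{as:weak}
For each $j$ and almost all $(u,v)$, the sign of $f_{A_j}(s,u)-f_{A_j}(s,v)$ is the same for all $s$.
\end{assumption}

\citet{chen2022} write $\partial f_A(s,u)/\partial u$ in place of the increment, with $u$ in a convex domain as their Taylor expansions require. Their strong condition implies ours, because it makes $f_A(s,\cdot)-f_A(t,\cdot)$ constant. Their weak condition implies ours when each attribute is a monotone function of one scalar noise. In that case the sign of the derivative fixes the direction of monotonicity, and an increment vanishes exactly when the derivative vanishes on the whole interval. This includes Example~\ref{ex:loan} and their additive and interaction models. In their proof the derivative is evaluated at a mean value point, where it equals a difference quotient. That point depends on $s$, so what the proof uses is Condition~\ref{as:weak}.

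\begin{lemma}\label{lem:average}
Let $\bar A=\sum_t\pi_tA(t)$. Suppose that $\cP=\cP_O$ and Condition~\ref{as:strong} holds, or that $\cP=\cP_M$ and Condition~\ref{as:weak} holds. Then for every $s$, we have $\cP(s,A(s))=\bar A$, and $A(s)$ is a function of $\bar A$.
\end{lemma}

\begin{proof}
Say that two real functions $X$ and $Z$ of $U_A$ are \emph{ordered alike} if $X(u)-X(v)$ and $Z(u)-Z(v)$ have the same sign for almost all $(u,v)$. For such a pair, integrating $\one\{X(v)\le X(u)\}=\one\{Z(v)\le Z(u)\}$ over $v$ and applying \eqref{eq:inverse} gives
\begin{equation}\label{eq:rank}
F_X(X)=F_Z(Z),\qquad\text{and hence}\qquad Z=F_Z^{-1}(F_X(X)).
\end{equation}
Under either condition the variables $A_j(t)$, $t\in\cS$, and their weighted average $\bar A_j$ are all ordered alike. Taking $(X,Z)=(\bar A_j,A_j(s))$ shows that $A(s)$ is a function of $\bar A$. Taking $(X,Z)=(A_j(s),A_j(t))$ gives $F_{jt}^{-1}(F_{js}(A_j(s)))=A_j(t)$, so $\cP_M(s,A(s))=\bar A$. Finally, integrating Condition~\ref{as:strong} over $v$ gives $A(s)-\E A(s)+\E A(t)=A(t)$, so $\cP_O(s,A(s))=\bar A$.
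\end{proof}

\begin{theorem}\label{thm:learn}
Let $\hat Y=\one\{U_{\hat Y}<f(\cP(S,A))\}$ for any $f:\R^d\to[0,1]$.
\begin{enumerate}
\item If $\cP=\cP_O$ and Condition~\ref{as:strong} holds, then $\hat Y$ is counterfactually fair.
\item If $\cP=\cP_M$ and Condition~\ref{as:weak} holds, then $\hat Y$ is counterfactually fair.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:average}, $\hat Y(s)=\one\{U_{\hat Y}<f(\bar A)\}=\hat Y$ for every $s$.
\end{proof}

In Example~\ref{ex:loan}, FLAP with $\cP_M$ judges an applicant by the average of the incomes she would have in the various groups. Moving her to another group does not change this average.

\subsection{Test for Counterfactual Fairness}
Learning used only the first assertion of Lemma~\ref{lem:average}. The second lets us condition on $\bar A$, which $S$ does not affect, in place of $A$.

\begin{theorem}\label{thm:test}
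The counterfactual fairness of $Y$ is equivalent to
\begin{enumerate}
\item $Y\perp S\mid\cP_O(S,A)$, if Condition~\ref{as:strong} holds;
\item $Y\perp S\mid\cP_M(S,A)$, if Condition~\ref{as:weak} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases Lemma~\ref{lem:average} shows that $\cP(S,A)=\bar A$, and that $(S,A)$ and $(S,\bar A)$ are functions of each other. Since $S$ is independent of $(Y(s),\bar A)$,
\[
\E\{Y(s)\mid S,A\}=\E\{Y(s)\mid S,\bar A\}=\E\{Y(s)\mid\bar A\}=:g_s(\bar A).
\]
As $Y=Y(s)$ on $\{S=s\}$, it follows that $\E(Y\mid S,A)=\E(Y\mid S,\bar A)=g_S(\bar A)$.

Thus CF says that $g_S(\bar A)=g_s(\bar A)$ for every $s$. For binary $Y$, the relation $Y\perp S\mid\bar A$ says that $g_S(\bar A)=g(\bar A)$ for some function $g$. The first statement clearly implies the second. The second gives $g_s(\bar A)=g(\bar A)$ on $\{S=s\}$. This event has positive probability and is independent of $\bar A$, so $g_s(\bar A)=g(\bar A)=g_S(\bar A)$ almost surely, which is the first statement.
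\end{proof}

\section{Analytical Studies}\label{sec:studies}
The proofs above do not depend on this section. Here we show that the two changes to the printed statements cannot be avoided, and we treat estimated preprocessing.

\subsection{Necessity of the Conditions}
If a fair decision $\mathcal{Y}$ is a function of $(S,A)$, then $\E\{\mathcal{Y}(s)\mid S,A\}=\mathcal{Y}\in\{0,1\}$. As \citet{fawkes2023} also observe, this forces
\begin{equation}\label{eq:deterministic}
\mathcal{Y}(s)=\mathcal{Y}\quad\text{for every }s.
\end{equation}
In the next two examples $\cS=\{0,1\}$, the derivative form of the weak condition holds, and every $F_{js}$ is continuous and strictly increasing on $\R$. They therefore satisfy all the printed hypotheses for $\cP_M$.

\begin{example}\label{ex:scalar}
Let $U_A$ be standard normal, $f_A(0,u)=u^3-3u$ and $f_A(1,u)=u^5-5u$. The derivatives $3(u^2-1)$ and $5(u^4-1)$ always have the same sign. Both $A(0)$ and $A(1)$ are symmetric about zero, so $\cP_M(s,a)$ has the sign of $a$. Hence $Y=\one\{A>0\}=\one\{\cP_M(S,A)>0\}$ is a FLAP prediction and satisfies $Y\perp S\mid\cP_M(S,A)$. But $Y(0)\ne Y(1)$ when $5^{1/4}<|U_A|<3^{1/2}$, so $Y$ is unfair by \eqref{eq:deterministic}.
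\end{example}

\begin{example}\label{ex:vector}
Let $U_A=(U_1,U_2)$ have independent standard normal coordinates, and let
\[
A(0)=(U_1+2U_2,\;2U_1+U_2),\qquad A(1)=(2U_1+U_2,\;U_1+2U_2).
\]
All partial derivatives are positive. The two vectors have the same law, so $A$ is independent of $S$ and $\cP_M(s,a)=a$. The decision $Y=\one\{A_{1+S}>0\}$ is fair, since $Y(0)=Y(1)$. Yet given $A$, it depends on $S$ whenever $A_1A_2<0$. So the other direction of the equivalence fails too.
\end{example}

In fact, no condition weaker than ours will do.

\begin{proposition}\label{prop:necessary}
Fix the model for $(S,A)$. Let $\cP$ be $\cP_O$ or $\cP_M$, with $\cP(S,A)$ finite. Suppose that the conclusion of Theorem~\ref{thm:learn} holds for every $f$, or that the equivalence in Theorem~\ref{thm:test} holds for every $f_Y$. Then Condition~\ref{as:strong} holds if $\cP=\cP_O$, and Condition~\ref{as:weak} holds if $\cP=\cP_M$.
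\end{proposition}

\begin{proof}
For each $j$ and rational $r$, the decision $\one\{[\cP(S,A)]_j\le r\}$ is a FLAP prediction and is independent of $S$ given $\cP(S,A)$. Either hypothesis makes it fair. Applying \eqref{eq:deterministic} for all $j$ and $r$ shows that $W=\cP(s,A(s))$ does not depend on $s$.

For $\cP_O$, this says that $A(s)-\E A(s)$ does not depend on $s$, which gives Condition~\ref{as:strong}. For $\cP_M$, identity \eqref{eq:inverse} shows that $W_j$ is $\pi_sA_j(s)$ plus a nondecreasing function of $A_j(s)$. So $W_j$ and $A_j(s)$ are ordered alike for every $s$, which gives Condition~\ref{as:weak}.
\end{proof}

This also settles which discrete attributes are covered. For instance, let $A(s)=\one\{U_A>q_s\}$, with $U_A$ uniform and $0<q_0<q_1<1$. The derivative vanishes wherever it exists, but Condition~\ref{as:weak} fails for $v<q_0<u<q_1$. Neither conclusion holds for $\cP_M$ in this model.

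\subsection{Estimated Preprocessing}
Let $\cD$ consist of the first $n$ of a sequence of independent copies of $(S,A,Y)$, independent of the new individual. Let $\cP^{\cD}$ be $\cP$ computed from the sample proportions $\hat\pi_s$, the sample means and the empirical distribution functions $\hat F_{js}$. Any convention may be used when a group is empty or a quantile is infinite. With fitted predictor $f_n$, the prediction is $\hat Y_n=\one\{U_{\hat Y}<f_n(\cP^{\cD}(S,A))\}$.

\begin{proposition}\label{prop:sample}
Assume the hypothesis of Lemma~\ref{lem:average} and, if $\cP=\cP_M$, that every $F_{js}$ is continuous. Then $\cP^{\cD}(s,A(s))\to\bar A$ almost surely for every $s$. If also the sequence $(f_n)$ is almost surely equicontinuous at $\bar A$, then $\p\{\hat Y_n(s)\ne\hat Y_n\}\to0$.
\end{proposition}

\begin{proof}
For $\cP_O$, the first claim follows from the strong law of large numbers and Lemma~\ref{lem:average}. For $\cP_M$, fix $j,s,t$. By \eqref{eq:rank}, $F_{js}(A_j(s))=F_{jt}(A_j(t))$. This variable is uniform, so it almost surely avoids the countably many levels at which $F_{jt}$ is flat. Hence for every $\varepsilon>0$,
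\[
F_{jt}(A_j(t)-\varepsilon)<F_{js}(A_j(s))<F_{jt}(A_j(t)+\varepsilon).
\]
Empirical distribution functions converge uniformly almost surely (the Glivenko--Cantelli theorem), so for large $n$ the same inequalities hold with $\hat F$ in place of $F$. They put $\hat F_{jt}^{-1}(\hat F_{js}(A_j(s)))$ within $\varepsilon$ of $A_j(t)$. Since $\hat\pi_t\to\pi_t$, the first claim follows. By equicontinuity and bounded convergence,
\[
\p\{\hat Y_n(s)\ne\hat Y_n\}=\E\bigl|f_n(\cP^{\cD}(s,A(s)))-f_n(\cP^{\cD}(S,A))\bigr|\to0.\qedhere
\]
\end{proof}

In particular, the two sides of Definition~\ref{def:cf}, computed given $\cD$, differ by $o_{\p}(1)$. The next example shows that exact fairness fails in finite samples, and that neither continuity assumption can be omitted.

\begin{example}\label{ex:sample}
Let $\pi_0=\pi_1=1/2$ and $f_A(s,u)=u\in\R$, so that both conditions hold in both forms.
\begin{enumerate}
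\item Let $U_A$ be standard normal. Once both groups are sampled, $\cP_O^{\cD}(1,a)=\cP_O^{\cD}(0,a)+\delta$, where $\delta\ne0$ is the difference of the group sample means. Every strictly increasing predictor is therefore unfair. The predictor $f_n(w)=\lfloor w/\delta\rfloor\bmod2$ gives $\hat Y_n(0)\ne\hat Y_n(1)$ for every individual, however large $n$ is.
\item Let $U_A$ be $\mathrm{Bernoulli}(1/2)$. By the central limit theorem, with probability tending to one the two groups can be labeled $s,t$ so that $0<\hat F_{1t}(0)<\hat F_{1s}(0)$. Then $\cP_M^{\cD}(t,0)=0$ and $\cP_M^{\cD}(s,0)=\hat\pi_t$. With $f_n(w)=w$ on $[0,1]$, the gap between the two counterfactual scores of an individual with $A=0$ tends to $1/2$ in probability.
\end{enumerate}
\end{example}

\section{Discussion}
Both theorems of \citet{chen2022} follow from one fact: preprocessing replaces $A$ with $\bar A$, which is unaffected by $S$ and carries the same information as $A$ within each group. The proof treats continuous, discrete and mixed attributes together and allows noise of any dimension. It never uses the independence of $U_A$ and $U_Y$, so Theorem~\ref{thm:test} remains valid under unmeasured confounding between the attributes and the decision, provided that $S$ is independent of $(U_A,U_Y)$.

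Like the original, Theorem~\ref{thm:test} concerns the population procedures. We have not studied the level of a conditional independence test applied to estimated processed attributes. Example~\ref{ex:sample} suggests that this needs particular care when some attributes are discrete.

\end{document}
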